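# Order-Optimal Constellations for Stable Precoders in Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least square error (LSE) precoder searches over all transmit vectors with entries in a given constellation. We ask which constellation of $M$ points is best when the precoder must instead be *stable*, meaning that a very small perturbation of the data changes only a small fraction of the transmitted symbols. We treat iid Rayleigh channels and Gaussian data in the large-system limit, with a sufficiently large number $\alpha$ of antennas per user. Under exhaustive search, suitably scaled $M$-PSK has normalized distortion $M^{-(1-o(1))\alpha}$ as $\alpha\to\infty$, and no constellation has a better exponent to first order. Under stability, the normalized distortion of $M$-PSK is at least of order $1/(M^2\alpha^2\log\alpha)$. For $2\le M\le c\,\alpha\log\alpha$, the least normalized distortion over all constellations and all stable precoders is

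$$\left(\Theta(1)\,\frac{M^2}{\alpha^2\log\alpha\,\log M}\right)^{M-1},$$

with absolute constants. This order is attained by geometrically decaying real levels and a thresholding precoder whose cost is linear in the size of the channel matrix. For every $M\ge2$, the best stable exponent is of order $M\log(1+\alpha\log M/M)$. Stable precoders therefore keep a constant fraction of the LSE exponent exactly when $M$ is at least of order $\alpha\log\alpha$.

## I. Introduction

Low-cost massive MIMO transmitters often restrict each antenna to a finite constellation. Sedaghat, Bereyhi and Müller [1] placed such restrictions in one framework, the LSE precoder, which sends the admissible vector that causes the least distortion at the users. They evaluated this distortion by the replica method and gave a union bound for $M$-PSK. They closed with two separate problems: to find the best constellation of a given size, and to find feasible algorithms.

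This paper asks whether the two problems interact. Does the best constellation change when exhaustive search is not available? We model the restriction by stability with respect to the data, a property shared by rounded linear, convex and low-degree polynomial precoders. The answer is yes. For large $\alpha$, PSK is first-order optimal under exhaustive search. Under stability, three well-placed points beat PSK of any fixed size.

Work on practical quantized precoding usually takes the alphabet as given [2], [3]. So does work on algorithmic barriers. For the symmetric binary perceptron, an overlap gap argument [4] limits stable algorithms to a squared error of order $1/(\alpha\log\alpha)$ times the squared distance between the two symbols. This order is known to be sharp; see [5] and the account in [6]. Our case $M=2$ is the least-squares counterpart of those results. Bogdanov, Rosen, Vafa and Vaikuntanathan [7] study the corresponding gap for uniform integer grids. Decaying amplitudes are familiar from sparse regression codes [8], but there each group of columns has its own amplitude, whereas all antennas here share one constellation. We know of no earlier work that optimizes such an algorithmic limit over the alphabet.

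### Contributions and Organization

The main result is a lower bound on the distortion of stable precoders that holds for every constellation, together with a precoder that matches it up to an absolute constant per constellation point. The bound splits an arbitrary constellation into length scales and limits both the range that each scale can serve and the number of antennas that can use it. It allows unlimited processing of the channel matrix. It is a theorem about stable precoders, and we make no claim about all polynomial-time algorithms.

Several tools are borrowed. The interpolation follows the overlap gap method [9], with the reversible-chain inequality of Huang and Sellke [10]. The analysis of the precoder uses Gaussian conditioning [11], and its shrinking rounds resemble those of [12]. The exhaustive-search benchmark combines a second moment calculation, as in [13], with concentration, as in [14].

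Section II formulates the problem and Section III states the results. Section IV discusses particular constellations, Section V tunes the precoder, and Section VI concludes. The remaining proofs are in the appendices.

### Notation

Logarithms are natural and $\log_+x=\max\{0,\log x\}$. The letters $c,C,\alpha_0$ denote positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. The standard real Gaussian density and tail are $\varphi$ and $Q$. "Whp" means with probability tending to one as $K\to\infty$. We put

$$\psi(p)=p\sqrt{\log(e/p)},\qquad 0<p\le1 .$$

This function is increasing, and $\psi(\min\{1,ap\})\le a\psi(p)$ for $a\ge1$.

## II. System Model and Problem Formulation

A base station with $N$ antennas serves $K$ users. The channel $H\in\mathbb C^{K\times N}$ has iid $\mathcal{CN}(0,1/N)$ entries and columns $h_i$. The data $u\sim\mathcal{CN}(0,I_K)$ are independent of $H$. A precoder is a sequence of measurable maps $v=v(H,u)\in\mathbb X^N$, where $\mathbb X\subset\mathbb C$ is finite. It may use an independent random seed, which we regard as part of $H$.

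For a gain $\gamma>0$, the asymptotic distortion is

$$D=\limsup_{K\to\infty}\frac1K\,\mathbb E\|Hv-\sqrt\gamma\,u\|^2,\qquad N/K\to\alpha. \tag{1}$$

The parameters $\alpha$, $\gamma$ and $\mathbb X$ are fixed in this limit. The LSE precoder without a power penalty minimizes the norm in (1). Since $\mathbb X$ is finite, $\|Hv-\sqrt\gamma u\|^2/K$ is bounded in $L^2$, so bounds that hold whp also hold for $D$.

**Definition 1.** Let $u'=(1-\nu)u+\sqrt{1-(1-\nu)^2}\,w$, where $w$ is an independent copy of $u$. A precoder is *stable* if, for some sequence $\nu=\nu_K$ with $\nu_K\to0$ and $K\nu_K\to\infty$,

$$\frac1N\|v(H,u)-v(H,u')\|^2\to0\quad\text{in probability}.$$

The channel is not perturbed. For examples, let $f(H,u)\in\mathbb C^N$ be $L$-Lipschitz in $u$ with $L=o(\sqrt K)$, or a polynomial in $u,\bar u$ of degree $k=o(K)$ with $\mathbb E\|f\|^2=O(N)$. Then $\mathbb E\|f(H,u)-f(H,u')\|^2$ is $O(L^2\nu N)$ or $O(k\nu N)$, respectively. Adding a small uniform dither to $f$ and rounding to $\mathbb X$ therefore gives a stable precoder. This covers regularized zero forcing and every strongly convex LSE relaxation, followed by such rounding.

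The rate bound of [1, Lemma 1] is $\log(\gamma/(\sigma_n^2+D))$ at noise variance $\sigma_n^2$, and it saturates at $\log(\gamma/D)$. We therefore define

$$\mathcal E_{\rm opt}(M,\alpha)=\sup\log\frac\gamma D,$$

where the supremum is over all constellations with at most $M$ points and all precoders. We define $\mathcal E_{\rm st}(M,\alpha)$ in the same way over stable precoders. By scaling, neither exponent depends on $\gamma$.

## III. Large-System Analysis

### A. Asymptotic Distortion under Exhaustive Search

**Proposition 1.** *For all $M\ge 2$ and $\alpha>0$, $\mathcal E_{\rm opt}(M,\alpha)\le\alpha\log M$. For every $\epsilon\in(0,1)$ there is $\alpha_\epsilon$ such that, for $\alpha\ge\alpha_\epsilon$ and $M\ge2$, the LSE precoder with suitably scaled $M$-PSK has*

$$D\le\gamma M^{-(1-\epsilon)\alpha}.$$

**Proof.** See Appendix A.

Thus, to first order in the exponent, nothing is gained by redesigning the constellation of an LSE precoder.

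### B. Asymptotic Distortion under Stability

List the distinct nonzero distances between points of $\mathbb X$ in decreasing order. Cut the list wherever a distance is more than twice the next one. We call the resulting pieces the *bands* of $\mathbb X$. Appendix B shows that $M$ points have at most $M-1$ bands. Define

$$\Gamma=\Gamma(M,\alpha)=\frac{\alpha^2\log\alpha\,\log M}{M^2}.$$

**Proposition 2.** *Let $\alpha\ge3$. Let $\mathbb X$ have $M\ge2$ points, $J$ bands, minimum distance $d_{\min}$ and diameter $d_{\max}$. Every stable precoder satisfies $\|Hv-\sqrt\gamma u\|^2/K\ge\gamma/B$ whp, for each of the values*

$$B=C^{M-1}\prod_{k=1}^{J}\max\left\{1,\frac{\alpha^2\log\alpha\,\log(ek)}{k^2}\right\}, \tag{2}$$

$$B=C\alpha^2\log\alpha\,\left(\frac{d_{\max}}{d_{\min}}\right)^2. \tag{3}$$

*In particular, if $M\le\alpha\log\alpha$, then*

$$D\ge\gamma\,(C\Gamma)^{-(M-1)}. \tag{4}$$

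**Proof.** See Appendix B.

### C. A Matching Precoder

Fix a number of rounds $T$, thresholds $\tau_t>0$ and amplitudes $\omega_t>0$. Start from $v=0$, the residual $r_0=\sqrt\gamma u$ and the active set $A_0=\{1,\dots,N\}$. Round $t$ has three steps.

1. Let $e_t$ be the unit vector along the component of $r_{t-1}$ orthogonal to $e_1,\dots,e_{t-1}$. If that component vanishes, take any unit vector orthogonal to them.
2. For $i\in A_{t-1}$, compute $g_{i,t}=\sqrt{2N}\,\Re(e_t^\dagger h_i)$. Set
$$S_t=\{i\in A_{t-1}:g_{i,t}>\tau_t\},\qquad A_t=\{i\in A_{t-1}:|g_{i,t}|\le\tau_t\}.$$
3. Put $v_i=\omega_t$ for $i\in S_t$, and $r_t=r_{t-1}-\omega_t\sum_{i\in S_t}h_i$.

Antennas with $g_{i,t}<-\tau_t$ stay silent permanently. This keeps the remaining columns symmetric and makes the following recursion exact.

**Lemma 1.** *Put $a_0=1$, $\rho_0=\gamma$ and*

$$f_t=a_{t-1}Q(\tau_t),\qquad a_t=a_{t-1}-2f_t,\qquad \rho_t=\omega_t^2f_t .$$

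*Suppose that for every $t\le T$,*

$$\omega_t\sqrt{\alpha/2}\;a_{t-1}\varphi(\tau_t)=\sqrt{\rho_{t-1}}. \tag{5}$$

*Then the precoder is stable and $D=\rho_T$.*

**Proof.** See Appendix C.

**Proposition 3.** *For $\alpha\ge\alpha_0$ and $M\ge2$, the precoder can be tuned to use $O(M\log\alpha)$ rounds and a constellation $\{0,\ell_1,\dots,\ell_{M-1}\}\subset[0,\infty)$, with*

$$D\le\gamma\left(\frac C\Gamma\right)^{M-1},\qquad \ell_1^2\le\frac{C\gamma}\alpha,\qquad \ell_{j+1}^2\le\frac C\Gamma\,\ell_j^2 .$$

**Proof.** See Section V.

Each round costs $O(NK)$ operations. When $\Gamma\ge C$, the peak power per antenna is $O(\gamma/\alpha)$, the same order as the average power of unconstrained zero forcing.

The factor $\Gamma$ has a simple interpretation. A level $\ell$ used by a fraction $1/M$ of the antennas can cancel a residual of amplitude about $\ell\sqrt{\alpha\log M}/M$. It leaves a residual of amplitude about $\ell/\sqrt{\alpha\log\alpha}$. The squared ratio of these amplitudes is $\Gamma$.

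### D. The Exponent for All Constellation Sizes

**Proposition 4.** *For $\alpha\ge\alpha_0$ and all $M\ge2$,*

$$\mathcal E_{\rm st}(M,\alpha)\asymp M\log\left(1+\frac{\alpha\log M}{M}\right).$$

**Proof.** See Appendix D.

## IV. Special Constellations

### A. PSK and QAM

The ratio $d_{\max}/d_{\min}$ is at most $M/2$ for $M$-PSK and at most $\sqrt{2M}$ for square $M$-QAM. By (3), for $\alpha\ge3$ and at every scaling, stable precoders have

$$D_{\rm PSK}\ge\frac{c\gamma}{M^2\alpha^2\log\alpha},\qquad D_{\rm QAM}\ge\frac{c\gamma}{M\alpha^2\log\alpha}.$$

Enlarging these constellations cannot improve the power of $\alpha$. It also follows that the LSE precoder of Proposition 1 is not stable for large $\alpha$.

### B. Constellations of Fixed Size

For fixed $M$ and large $\alpha$, Propositions 2 and 3 show that the least stable distortion is

$$\gamma\,(\alpha^2\log\alpha)^{-(M-1)}$$

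up to factors depending only on $M$. By (2), a constellation can attain this order only if it has the maximal number $M-1$ of bands. Each point must introduce a new length scale.

Three points already give $D\le C\gamma/(\alpha^4\log^2\alpha)$. This beats every stable precoder for $M$-PSK with $M\le c\,\alpha\sqrt{\log\alpha}$.

### C. Growing Constellations

Put $\xi=\alpha\log M/M$. For large $\alpha$, Propositions 1 and 4 give

$$\frac{\mathcal E_{\rm st}}{\mathcal E_{\rm opt}}\asymp\frac{\log(1+\xi)}\xi .$$

As $\alpha\to\infty$, this ratio tends to zero if and only if $M=o(\alpha\log\alpha)$.

## V. Tuning Strategy

We now prove Proposition 3. For $a\in[1/2,1]$ and $0<f\le1/16$, let

$$F_a(f)=\frac a{\sqrt2}\,\varphi\big(Q^{-1}(f/a)\big).$$

This function is continuous and increasing, and it tends to zero with $f$. Since $\varphi(\tau)\ge\tau Q(\tau)$,

$$F_a(f)\ge \frac{f\,Q^{-1}(2f)}{\sqrt2}\ge c_1\psi(f)$$

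for an absolute $c_1>0$. Choosing $\tau_t$ is equivalent to choosing $f_t$, and (5) becomes

$$\omega_t\sqrt\alpha\,F_{a_{t-1}}(f_t)=\sqrt{\rho_{t-1}}. \tag{6}$$

Set $f_*=8/(c_1^2\alpha\log\alpha)$. Give level $1$ the budget $b_1=1/16$, and give each level $j=2,\dots,M-1$ the budget $b_j=1/(16M)$. The levels are used in order, each for several rounds.

In the first round of level $j$, take $f_t=b_j$ and let (6) define $\omega_t=\ell_j$. If the residual power at the start of this level is $\rho^{(j-1)}$, then

$$\ell_j^2\le\frac{\rho^{(j-1)}}{c_1^2\alpha\psi(b_j)^2}. \tag{7}$$

Keep the amplitude $\ell_j$ for as long as the last selected fraction $f=f_{t-1}$ exceeds $f_*$. Since $\rho_{t-1}=\ell_j^2f$, equation (6) now reads $F_{a_{t-1}}(f_t)=\sqrt{f/\alpha}$. It has a solution $f_t\le f/2$ whenever $c_1\psi(f/2)\ge\sqrt{f/\alpha}$, that is, whenever

$$c_1^2\,\alpha f\log(2e/f)\ge4 .$$

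The left side increases with $f$, and the inequality holds at $f=f_*$ for $\alpha\ge\alpha_0$.

Hence the selected fraction at least halves in each round. Level $j$ ends after $O(\log\alpha)$ rounds, with

$$\rho^{(j)}\le\ell_j^2f_* . \tag{8}$$

It lowers $a_t$ by at most $4b_j$. Since $\sum_jb_j\le1/8$, we have $a_t\ge1/2$ throughout, as required.

Finally, $\psi(b_j)^2\ge\log M/(256M^2)$, so $f_*/(c_1^2\alpha\psi(b_j)^2)\le C/\Gamma$. Equations (7) and (8) give

$$\rho^{(j)}\le(C/\Gamma)\rho^{(j-1)},\qquad \ell_{j+1}^2\le(C/\Gamma)\ell_j^2.$$

Equation (7) with $j=1$ gives $\ell_1^2\le C\gamma/\alpha$. Lemma 1 completes the proof. ∎

## VI. Conclusions

On iid Rayleigh channels with many antennas per user, the best constellation depends on how the precoder is computed. Exhaustive search attains the counting bound to first order with PSK. A stable precoder needs points at many length scales, and each point then gains a factor of order $\Gamma$ for $M\le c\,\alpha\log\alpha$. The two exponents have the same order exactly when $M$ is at least of order $\alpha\log\alpha$.

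We have not optimized the constants or the threshold $\alpha_0$, so the results do not rank constellations at small $\alpha$. The sharp constant in front of $\Gamma$, correlated channels, and lower bounds for all polynomial-time precoders are left open.

## Appendix A: Proof of Proposition 1

Given $H$, the vector $Hv$ takes at most $M^N$ values. The converse of the rate-distortion theorem for a complex Gaussian source gives $\mathbb E\|Hv-\sqrt\gamma u\|^2/K\ge\gamma M^{-N/K}$. This proves the first claim.

For the second claim, let $\mathbb X$ be the $M$th roots of unity. By scaling, we are free to choose $\gamma$. For $M\ge3$ we work over $\mathbb C$. For $M=2$ we work over $\mathbb R$, regarding $H$ and $u$ as real arrays with $2K$ rows. Take $\alpha$ large, so that whp all singular values of $H$ lie between two positive absolute constants. Put $d=M^{-(1-\epsilon)\alpha}$, and choose $r\in(0,1/4]$ with

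$$(1+2r)(1+r)e^r\le2^{\epsilon/2}.$$

**Removing the target.** Let $m=\sqrt\gamma H^\dagger(HH^\dagger)^{-1}u$, so that $Hm=\sqrt\gamma u$. Its direction is uniform and independent of its norm, and whp $\|m\|^2\le C\gamma N/\alpha$. Let $\tilde m$ be $m$ with all entries of modulus above $r$ replaced by zero. Gaussian tails give, whp,

$$\|m-\tilde m\|^2/N\le C\exp(-cr^2\alpha/\gamma).$$

Choose $\gamma=c'r^2/\log M$ with $c'$ a small absolute constant. For large $\alpha$, whp,

$$\|H(m-\tilde m)\|^2/K\le C\alpha M^{-2\alpha}\le d. \tag{9}$$

By rotational invariance, the range of $H^\dagger$, given $m$, is uniform among the subspaces of its dimension that contain $m$. We can therefore construct a copy $G$ of $H$, independent of $m$, such that this range lies in $\operatorname{span}(m)+\operatorname{range}(G^\dagger)$. For large $\alpha$, the matrix formed by $G$ and the extra row $m^\dagger/\|m\|$ whp has smallest singular value at least $c$. Hence, whp, for all $y$,

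$$\|Hy\|\le C\big(\|Gy\|+|m^\dagger y|/\|m\|\big). \tag{10}$$

**Second moment.** Fix $m$. Draw $x_i\in\mathbb X$ independently with

$$\Pr(x_i=a)=\frac{1+c_M\Re(\tilde m_i^*a)}M,$$

where $c_2=1$ and $c_M=2$ for $M\ge3$. Then $y=x-\tilde m$ has mean zero, $3/4\le|y_i|\le5/4$, and each entry has point masses at most $(1+2r)/M$. Let $\mathcal Y$ be the set of possible $y$ with $|m^\dagger y|\le2\|m\|$. By Chebyshev's inequality it has probability at least $3/4$.

The vector $g(y)=\sqrt N\,Gy/\|y\|$ has $2K$ iid real $\mathcal N(0,1/2)$ coordinates. Let $\pi(s)=\Pr(\|g(y)\|^2\le sK)$. Scaling gives $\pi(as)\le a^K\pi(s)$ for $a\ge1$. Since $\pi(1)\to1/2$, it follows that $\pi(d)\ge d^K/3$ for large $K$. Define the function of $G$

$$Z=\Pr\nolimits_y\big(y\in\mathcal Y,\ \|g(y)\|^2\le dK\big),$$

so that $\mathbb EZ\ge\frac34\pi(d)$.

For independent $y,y'$, put $R=y^\dagger y'/(\|y\|\|y'\|)$ and $\zeta=1-|R|^2$. Given $y,y'$, we have $g(y')=Rg(y)+\sqrt\zeta\,w$ with $w$ an independent copy of $g(y)$. Among balls of equal radius, the centered one has the largest Gaussian measure. Therefore

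$$\mathbb EZ^2\le\pi(d)\,\mathbb E\,\pi(d/\zeta)\le3\pi(d)^2\,\mathbb E\max\{d,\zeta\}^{-K}. \tag{11}$$

We show that the last expectation is bounded. Let $\zeta_0\le1/4$ be a small constant depending on $\epsilon$, and take $\alpha$ so large that $d<\zeta_0$.

On $\{\zeta\ge\zeta_0\}$ we have $\zeta^{-K}\le\exp(K|R|^2/\zeta_0)$. Hoeffding's inequality gives $\Pr(|R|\ge t)\le4e^{-cNt^2}$. This part is therefore bounded once $\alpha\ge C/\zeta_0$.

Now let $d\le s\le2\zeta_0$. If $\zeta\le s$, then $\|y'-\theta y\|^2\le9sN$ for some $\theta$ in a fixed $\sqrt s$-net of the disc $|\theta|\le2$. The $k$th nearest root of unity to any point $z$ is at distance at least $c(k-1)/M$, so

$$\sum_{a\in\mathbb X}\exp\big(-s^{-2/3}|a-z|^2\big)\le1+CMs^{1/3}.$$

Conditioning on $y$ and applying the Chernoff bound with parameter $s^{-2/3}$ gives

$$\Pr(\zeta\le s)\le C_s\Pi(s)^N,\qquad \Pi(s)=(1+2r)e^{9s^{1/3}}\big(M^{-1}+Cs^{1/3}\big),$$

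where $C_s$ is the size of the net. For small enough $\zeta_0$ we have $9s^{1/3}\le r$, and two cases arise.

- If $Cs^{1/3}\le r/M$, then $\Pi(s)\le2^{\epsilon/2}/M\le M^{-(1-\epsilon/2)}$.
- Otherwise, $\Pi(s)\le2^{\epsilon/2}Cs^{1/3}/r\le s^{1/4}$.

For $\alpha\ge\alpha_\epsilon$ we obtain $\Pi(s)^\alpha\le\max\{2^{-\epsilon\alpha/2}d,\,s^{\alpha/4}\}\le s/4$. Summing over the finitely many values $s=d,2d,4d,\ldots$ below $2\zeta_0$, the event $\{\zeta<\zeta_0\}$ contributes at most

$$\sum_sC_s(2/s)^K(s/4)^{N/\alpha}\to0.$$

**Conclusion.** By (11) and the Cauchy–Schwarz inequality, $\Pr(Z>0)$ is bounded away from zero, uniformly in $m$. On that event, $\min_{y\in\mathcal Y}\|Gy\|\le\frac54\sqrt{dK}$. This minimum is a $\frac54$-Lipschitz function of $\sqrt N\,G$. By Gaussian concentration it is whp at most $2\sqrt{dK}$.

Equations (9) and (10) now give $D\le Cd$. Thus, for large $\alpha$,

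$$D/\gamma\le Cr^{-2}\log M\cdot M^{-(1-\epsilon)\alpha}\le M^{-(1-2\epsilon)\alpha}.$$

Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

## Appendix B: Proof of Proposition 2

By scaling, take $\gamma=1$. Put $\kappa=c_0/(\alpha\log\alpha)$, with $c_0<1$ a small absolute constant. For $\alpha\ge3$,

$$c_0\le\alpha\kappa\log(e/\kappa)\le c_0\big(3+\log(1/c_0)\big). \tag{12}$$

### A. Sparse Vectors

**Lemma 2.** *Let $g\sim\mathcal{CN}(0,I_K)$ be independent of $H$. For large $K$, the following statements hold with probability at least $1-e^{-cK}$.*

*(i) For every $\beta\in\mathbb R$ and every $\Delta\in\mathbb C^N$ with at most $\kappa N$ nonzero entries,*

$$\frac{\|H\Delta-\beta g\|}{\sqrt K}\ge\frac12\left(\frac{\|\Delta\|^2}N+\beta^2\right)^{1/2}.$$

*(ii) For every $p\in[\kappa,1]$ and every $\Delta$ with at most $pN$ nonzero entries,*

$$\max\left\{\frac{\|H\Delta\|}{\sqrt K},\frac{\|\Delta\|}{\sqrt N}\right\}\le C_0\sqrt\alpha\,\psi(p)\|\Delta\|_\infty .$$

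**Proof.** Let $W$ be a $K\times s$ matrix with iid $\mathcal{CN}(0,1)$ entries. With probability at least $1-2e^{-t^2}$, every unit vector $z$ satisfies

$$\big|\,\|Wz\|-\sqrt K\,\big|\le C(\sqrt s+t).$$

This is [15, Theorem 4.6.1], whose proof also applies over $\mathbb C$. There are at most $(eN/s)^s$ supports of size $s$.

For (i), take $s=\lfloor\kappa N\rfloor$, append $g$ to the chosen columns of $\sqrt NH$, and put $t^2=s\log(eN/s)+c_0K$. By (12), the deviation is at most $\sqrt K/2$ if $c_0$ is small.

For (ii), take $s=\lfloor pN\rfloor$ and $t^2=s\log(eN/s)+K$, with a further union bound over $s$. By (12), $pN\log(e/p)\ge c_0K/2$. So every such submatrix of $\sqrt NH$ has norm at most $C\sqrt{pN\log(e/p)}$. Now use $\|\Delta\|\le\sqrt{pN}\|\Delta\|_\infty$ and $\sqrt p\le C\sqrt\alpha\,\psi(p)$, the latter again by (12). ∎

### B. A Path of Precoded Vectors

The *type* of a vector in $\mathbb X^N$ is the empirical distribution of its entries.

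**Lemma 3.** *Suppose that a stable precoder has*

$$\limsup_K\Pr(\|Hv-u\|^2\le dK)>0,$$

*and let $\eta>0$. For some arbitrarily large $K$, there are a matrix $H$, vectors $x_0,\dots,x_T\in\mathbb X^N$ and $g_1,\dots,g_T$, numbers $\beta_0=0,\beta_1,\dots,\beta_T\ge1$, and a distribution $\mu$ on $\mathbb X$, with the following properties:*

1. *$\|x_t-x_{t-1}\|\le\eta\sqrt N$ and $|\beta_t-\beta_{t-1}|\le\eta$.*
2. *The type of each $x_t$ is within total variation distance $\eta$ of $\mu$.*
3. *$\|H(x_t-x_0)-\beta_tg_t\|\le2\sqrt{dK}$.*
4. *Each pair $(H,g_t)$ satisfies the conclusions of Lemma 2.*

*(The condition $\beta_T\ge1$ applies only to the last number.)*

**Proof.** Partition the simplex of types into finitely many cells of diameter at most $\eta$. Along a subsequence, there is a cell such that the event

$$\mathcal A=\{\|Hv-u\|^2\le dK\text{ and the type of }v\text{ lies in this cell}\}$$

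has probability at least some $p_0>0$. Let $\mu$ be a point of the cell.

Keep $H$ fixed. Generate $u_0,u_1,\ldots$ by repeating the perturbation of Definition 1, and put $x_t=v(H,u_t)$. Call step $t$ *good* if $(H,u_{t-1})$ and $(H,u_t)$ both lie in $\mathcal A$ and $\|x_t-x_{t-1}\|\le\eta\sqrt N$. Let $P_n$ be the probability that the first $n$ steps are good.

The vectors $u_0,u_1$ can be realized as conditionally iid given a common Gaussian component. Jensen's inequality and stability therefore give $P_1\ge p_0^2-o(1)$. The chain $(H,u_t)$ is stationary and reversible. Conditioning on $(H,u_n)$ and using Jensen's inequality again gives $P_{2n}\ge P_n^2$.

Let $T$ be the least power of two with $T\ge1/\nu_K$. Then $T=o(K)$ and $P_T\ge P_1^T=e^{-o(K)}$. Set

$$\beta_t=\sqrt{2-2(1-\nu_K)^t},\qquad g_t=(u_t-u_0)/\beta_t .$$

We have $\beta_T\ge1$ and $|\beta_t-\beta_{t-1}|\le\sqrt{2\nu_K}$. Each $g_t$ is standard Gaussian and independent of $H$. So property 4 fails with probability at most $Te^{-cK}$, which is less than $P_T$ for large $K$.

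Take an outcome on which all steps are good and property 4 holds. Property 3 follows from

$$H(x_t-x_0)-\beta_tg_t=(Hx_t-u_t)-(Hx_0-u_0).\qquad ∎$$

### C. The Scales of a Constellation

Number the bands from the largest distances to the smallest. Let $\lambda_j$ and $\Lambda_j$ be the least and greatest distances in band $j$, and put $\Lambda_{J+1}=0$. Thus $\Lambda_{j+1}<\lambda_j/2$.

**Lemma 4.** *For every distribution $\mu$ on $\mathbb X$, there are positive integers $n_1,\dots,n_J$ with sum $M-1$, distinct positive integers $k_1,\dots,k_J$, and sets $\mathbb Y_j\subset\mathbb X$ such that*

$$\Lambda_j\le8^{n_j}\lambda_j,\qquad \mu(\mathbb Y_j)\le n_j/k_j .$$

*Moreover, of any two points whose distance is in band $j$, at least one belongs to $\mathbb Y_j$.*

**Proof.** The relation $|a-b|<\lambda_j$ is transitive, because it implies $|a-b|\le\Lambda_{j+1}<\lambda_j/2$. Let $\mathcal P_j$ be its partition into classes, and let $\mathcal P_0=\{\mathbb X\}$. These nested partitions form a tree whose last level consists of singletons. Two points at a distance in band $j$ lie in different cells of $\mathcal P_j$ with the same parent. Hence the numbers $n_j=|\mathcal P_j|-|\mathcal P_{j-1}|$ are positive and sum to $M-1$.

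*Width of a band.* Put $s_1=\lambda_j$. Let $s_{i+1}$ be the least distance in band $j$ that is at least $4s_i$, for as long as one exists. Consecutive distances in a band differ by a factor of at most two, so $s_{i+1}<8s_i$. If the sequence ends at $s_m$, then $\Lambda_j<4s_m\le8^m\lambda_j$.

Choose a pair of points realizing each $s_i$, and regard it as an edge between two cells of $\mathcal P_j$. Suppose that $q\ge2$ of these edges form a cycle. Let $s$ be the length of its longest edge and $\Sigma$ the total length of the others. Then $(q-1)\lambda_j\le\Sigma\le s/3$. Cells have diameter less than $\lambda_j/2$, so the triangle inequality gives

$$s\le\Sigma+q\lambda_j/2\le2\Sigma\le2s/3,$$

a contradiction. The edges therefore form a forest. They join only cells with a common parent, so $m\le n_j$.

*Masses.* For each non-leaf node of the tree, call one child of greatest $\mu$-mass *heavy* and the other children *light*. Let $\mathbb Y_j$ be the union of the $n_j$ light cells of $\mathcal P_j$. Two points in different children of one node cannot both lie in its heavy child. This proves the last assertion.

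For $0<p\le1$, the nodes of mass at least $p$ form a subtree. Every non-leaf node of this subtree has its heavy child in the subtree. So the subtree has one more leaf than it has light nodes. Its leaves are disjoint sets, and there are at most $1/p$ of them.

Consequently, if all light nodes are ranked by decreasing mass, the $k$th has mass at most $1/k$. Let $k_j$ be the best rank of a light cell of $\mathcal P_j$. These ranks are distinct, and $\mu(\mathbb Y_j)\le n_j/k_j$. ∎

### D. Counting the Scales

Suppose that $d>0$ satisfies the hypothesis of Lemma 3. Apply that lemma with $\eta=\min\{\kappa,\sqrt d\}$, and apply Lemma 4 to the resulting $\mu$. For every $t$, the number of entries of $x_t-x_0$ with modulus in band $j$ is at most $2(\mu(\mathbb Y_j)+\eta)N$. It is therefore at most $p_jN$, where

$$p_j=\min\big\{1,\ 4n_j\max\{1/k_j,\kappa\}\big\}\ge\kappa .$$

Define

$$U_j=C_0\sqrt\alpha\,\psi(p_j)\Lambda_j,\qquad V_j=\lambda_j\sqrt\kappa/2 .$$

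We claim that

$$\sum_{j:\,V_j<\delta}U_j\ge\frac\delta6\qquad\text{for all }\delta\in[8\sqrt d,1]. \tag{13}$$

The numbers $\delta_t=(\|x_t-x_0\|^2/N+\beta_t^2)^{1/2}$ start at zero, end at a value of at least one, and change by at most $2\eta$ per step. Hence $\delta\le\delta_t\le2\delta$ for some $t\ge1$.

Write $x_t-x_0=\Delta^{\rm c}+\Delta^{\rm f}$, where $\Delta^{\rm c}$ keeps the entries in bands with $V_j\ge\delta$. These entries have modulus at least $2\delta/\sqrt\kappa$, so there are at most $\kappa N$ of them. Let $S$ be the sum in (13). Lemma 2(ii), applied band by band, bounds both $\|H\Delta^{\rm f}\|/\sqrt K$ and $\|\Delta^{\rm f}\|/\sqrt N$ by $S$. Property 3 and Lemma 2(i) now give

$$2\sqrt d\ \ge\ \frac{\|H\Delta^{\rm c}-\beta_tg_t\|}{\sqrt K}-S\ \ge\ \frac{\delta-S}2-S .$$

Since $2\sqrt d\le\delta/4$, this proves (13).

By (13), $\sum_{j:V_j<\delta}\min\{1,6U_j/\delta\}\ge1$ on $[8\sqrt d,1]$. Integrating against $\mathrm d\delta/\delta$ yields

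$$\log\frac1{8\sqrt d}\le\sum_{j=1}^J\left(1+\log_+\frac{6U_j}{V_j}\right). \tag{14}$$

If $8\sqrt d>1$, this inequality is trivial. By (12), $\sqrt{\alpha/\kappa}\,\psi(\kappa)\le C$. Lemma 4 and the properties of $\psi$ therefore give

$$\frac{6U_j}{V_j}\le C\,n_j8^{n_j}\max\left\{1,\frac{\alpha\sqrt{\log\alpha\,\log(ek_j)}}{k_j}\right\}.$$

The $n_j$ sum to $M-1$, the $k_j$ are distinct, and $\log(ek)/k^2$ is decreasing. So (14) shows that $1/d$ is at most the right side of (2). After doubling $C$, the value $d=1/B$ cannot satisfy the hypothesis of Lemma 3. This is the assertion for (2).

For (3), repeat this subsection with all distances placed in a single class, with $\lambda_1=d_{\min}$, $\Lambda_1=d_{\max}$ and $p_1=1$. Lemma 4 is then not needed.

Finally, let $2\le M\le\alpha\log\alpha$. Then $\Gamma\ge1$, and $\log(ek)\le3\log M$ for $k<M$. The $k$th factor in (2) is thus at most $3\Gamma M^2/k^2$. Since $J\le M-1$ and $M^{M-1}/(M-1)!\le e^{M-1}$, we obtain (4). ∎

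## Appendix C: Proof of Lemma 1

Let $P_t^\perp$ be the projection onto the orthogonal complement of $e_1,\dots,e_t$, and put $z_{i,t}=\sqrt N\,e_t^\dagger h_i$ for $i\in A_{t-1}$. Let $\mathcal F_t$ be generated by $u$, these variables up to round $t$, and the columns indexed by $S_1\cup\dots\cup S_t$.

Given $\mathcal F_t$, the vectors $P_t^\perp h_i$ for $i\in A_t$ are independent $\mathcal{CN}(0,P_t^\perp/N)$. This follows by induction. The vector $e_t$ is $\mathcal F_{t-1}$-measurable and lies in the range of $P_{t-1}^\perp$. So, given $\mathcal F_{t-1}$, the variables $z_{i,t}$ and $P_t^\perp h_i$ for $i\in A_{t-1}$ are independent Gaussians. The sets $S_t$ and $A_t$ depend only on the former. Revealing the columns in $S_t$ does not affect those in $A_t$.

Complete the array $(z_{i,t})$ with independent $\mathcal{CN}(0,1)$ variables for inactive antennas. The whole array is then iid. Antenna $i$ belongs to $S_t$ exactly when

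$$|\sqrt2\,\Re z_{i,s}|\le\tau_s\ \text{ for all } s<t,\qquad\text{and}\qquad\sqrt2\,\Re z_{i,t}>\tau_t .$$

The law of large numbers and symmetry give, in probability,

$$\frac{|S_t|}N\to f_t,\qquad\frac1N\sum_{i\in S_t}z_{i,t}\to\frac{a_{t-1}\varphi(\tau_t)}{\sqrt2},\qquad\frac1N\sum_{i\in S_t}z_{i,s}\to0\quad(s<t).$$

The vector $w_t=P_t^\perp\sum_{i\in S_t}h_i$ is conditionally $\mathcal{CN}(0,|S_t|P_t^\perp/N)$, so $\|w_t\|^2/K\to f_t$. Below, $o(\sqrt K)$ refers to norms, in probability. By (5),

$$\omega_t\sum_{i\in S_t}h_i=\sqrt{K\rho_{t-1}}\,e_t+\omega_tw_t+o(\sqrt K).$$

Suppose that $r_{t-1}=\sqrt{K\rho_{t-1}}\,e_t+o(\sqrt K)$, as holds for $t=1$. Then $r_t=-\omega_tw_t+o(\sqrt K)$. Also $P_t^\perp r_t=-\omega_tw_t$ exactly. Hence $r_t=\sqrt{K\rho_t}\,e_{t+1}+o(\sqrt K)$. Since $r_T=\sqrt\gamma u-Hv$, induction gives $D=\rho_T$.

For stability, take $\nu_K=K^{-1/2}$ and use primes for the run on $u'$. Initially $\|r_0-r_0'\|=o(\sqrt K)$. Suppose that, before round $t$, the residuals differ by $o(\sqrt K)$, the earlier directions by $o(1)$, and the active sets in $o(N)$ elements.

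Since $\rho_{t-1}>0$, we get $\|e_t-e_t'\|=o(1)$. Since $\|H\|$ is bounded whp, the score vectors differ by $o(\sqrt N)$ on the common active set. Their limiting empirical distribution has no atoms at $\pm\tau_t$. Therefore $S_t\triangle S_t'$ and $A_t\triangle A_t'$ have $o(N)$ elements, and $\|r_t-r_t'\|=o(\sqrt K)$. After $T$ rounds, the outputs differ in $o(N)$ entries. ∎

## Appendix D: Proof of Proposition 4

Write $\xi=\alpha\log M/M$, so that $\Gamma=\xi^2\log\alpha/\log M$. Let $C$ be the larger of the constants in (4) and Proposition 3. Put $M_0=\lfloor c_2\alpha\log\alpha\rfloor$, with $c_2\le1$ so small that $\Gamma\ge\max\{C^2,e\}$ for $2\le M\le M_0$ and $\alpha\ge\alpha_0$. This is possible because $\Gamma$ decreases in $M$.

**Case $M\le M_0$.** Propositions 2 and 3 give $\mathcal E_{\rm st}\asymp M\log\Gamma$. We have $\log M\le2\log\alpha$. Separating the cases $M\ge\sqrt\alpha$ and $M<\sqrt\alpha$ also gives $\log\alpha/\log M\le\max\{2,\xi\}$. Hence

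$$\xi^2/2\le\Gamma\le(1+\xi)^3.$$

Since $\Gamma\ge e$, it follows that $\log\Gamma\asymp\log(1+\xi)$.

**Case $M>M_0$.** Now $\xi$ is bounded by an absolute constant, so $M\log(1+\xi)\asymp\alpha\log M$. Proposition 1 gives the upper bound. If $M\le\alpha^3$, using only $M_0$ points gives $\mathcal E_{\rm st}\ge cM_0\ge c'\alpha\log M$.

For $M>\alpha^3$, form $b=\lfloor\alpha/3\rfloor$ disjoint groups of $2K$ antennas, and keep the other antennas silent. Let $n$ be the largest odd integer with $bn^2\le M$. Then $n\ge cM^{1/3}$. Process the groups in order.

Suppose that the current residual $r$ satisfies $\|r\|^2\le K\rho$ whp, where $\rho$ is deterministic; initially take $\rho=2\gamma$. Let $H_*$ be the channel of the next group, which is independent of $r$. Its extreme singular values converge to $(\sqrt2\pm1)/\sqrt\alpha$. The vector

$$s=H_*^\dagger(H_*H_*^\dagger)^{-1}r$$

has uniform direction, independent of its norm, and whp $\|s\|^2\le C\alpha\rho K$.

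Round $s$ entrywise to a vector $\hat s$ on the $n\times n$ square grid centered at zero with spacing $\sqrt{\alpha\rho/n}$. Inside the grid, the squared error per entry is at most $\alpha\rho/n$. An entry outside the grid has $|s_i|^2\ge cn\alpha\rho$, so its squared error is at most $|s_i|^2\le|s_i|^4/(cn\alpha\rho)$. Whp $\sum_i|s_i|^4\le CK\alpha^2\rho^2$. The new residual therefore satisfies, whp,

$$\|H_*(s-\hat s)\|^2\le K\,C\rho/n .$$

The union of the $b$ grids has at most $M$ points, and $D\le2\gamma(C/n)^b$. Thus $\log(\gamma/D)\ge c\,\alpha\log M$ for $\alpha\ge\alpha_0$.

Stability follows by induction over the groups. A change of $o(\sqrt K)$ in $r$ changes $s$ by $o(\sqrt K)$. The decision boundaries are finitely many lines that avoid the origin. Since $s$ has uniform direction, the fraction of its entries within distance $\eta$ of these lines is $O(\eta)+o(1)$. So only $o(N)$ rounded entries change, and the next residual again changes by $o(\sqrt K)$. ∎
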